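# The exact per-user price of metric learning from sparsely coded items

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowd compares pairs of items in $\mathbb R^d$ under a shared Mahalanobis distance, and each user has an unknown ideal point. Wang, So and Vinayak showed that $d$ comparisons per user reveal nothing about the metric when the items are generic. They also showed that fewer suffice when enough low-dimensional subspaces are rich in items. We extend their impossibility theorem to items on arbitrary subspaces and show that the extension is tight. We then compute the threshold, including its leading constant, for random sparse codes of every sparsity $s\ge3$. Just below the threshold nothing can be learned, and just above it the whole metric is identified. For fixed $s$, the transition has logarithmic width, we determine the order of the number of users needed, and recovery is stable under noise.

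## 1 Diners in a hurry

A diner tells us that she likes one dish more than another, because it is closer to the meal she has in mind. Each dish uses a few ingredients from a large pantry, and hardly any two dishes use the same few.

> **Question.** How many such opinions do we need from each diner before the crowd's answers determine which dishes are alike?

## 2 Background

### Related work: metric learning from preferences

In the ideal point model of Coombs (1950), a user prefers whichever item is closer to a latent point. Xu and Davenport (2020) proposed learning the metric along with this point. Canal et al. (2022) showed that $\Theta(d)$ comparisons from each of many users suffice.

Our starting point is the work of Wang, So and Vinayak (2024), presented in the talk of So (2024). For continuous responses it proves two things.

- For almost all item sets, $m\le d$ comparisons per user rule out no metric.
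- The restriction of the metric to an $r$-dimensional subspace can be learned with $m=r+1$ if the items *quadratically span* that subspace. This requires at least $r(r+3)/2+1$ items in it. Enough such restrictions determine the metric.

The talk suggests dictionary learning as a source of subspace structure. A typical sparsely coded catalog falls between the two results: it is not generic, and its small subspaces hold too few items.

### Related work: sparse linear dependencies

Short dependencies among sparse vectors were studied by Feige (2008) and by Naor and Verstraëte (2008). For small dense subhypergraphs, see Wagner (2013) and Kuang and Wang (2026). The exponent in our threshold is the one suggested by a routine union bound. We know of no earlier determination of its constant.

We borrow three ideas from random structures.

- Counting only hypergraphs of minimum degree two comes from work on XORSAT (Dubois and Mandler, 2002; Pittel and Sorkin, 2016).
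- Boosting a weak second moment bound by concentration is due to Frieze (1990).
- Our spreading process is the peeling process of Mori and Watanabe (2015), who found its threshold from a fixed initial set. Our initial set depends on the hypergraph, so we give a separate analysis.

### Preview of results

Suppose each of $N$ items combines $s$ random atoms from a dictionary of $p$ atoms. We show that the threshold for the number of comparisons per user is

$$
(1+o(1))\min\{d,\kappa\},\qquad \kappa=c_s\Big(\frac{p^{s-1}}{N}\Big)^{1/(s-2)} .
$$

The constant is explicit: $c_3\approx0.184$, $c_4\approx0.389$, and $c_s\to1$.

For example, take $p=d$, $s=4$ and $N=d^{5/2}$. Learning through quadratically spanned subspaces needs $\Omega(d^{3/4})$ comparisons per user. The true threshold is about $0.389\,d^{1/4}$.

## 3 Preliminaries

### Formal setting

The items $x_1,\dots,x_N\in\mathbb R^d$ are known, and $M\succ0$ is not. A user with ideal point $u$ answers the pair $(i,j)$ with

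$$
\psi=\|x_i-u\|_M^2-\|x_j-u\|_M^2=\langle x_ix_i^\top-x_jx_j^\top,M\rangle+\langle x_i-x_j,v\rangle,
$$

where $v=-2Mu$ (Canal et al., 2022). Ideal points are arbitrary.

A *design* is a list of pairs given to one user, and a *budget* $m$ allows designs of at most $m$ pairs. A matrix $M'\succ0$ is *consistent* with a user if some ideal point reproduces that user's responses under $M'$.

A budget **reveals nothing** if every $M'\succ0$ is consistent with the responses to every allowed design. It **identifies** the metric if some finite family of allowed designs, one per user, always leaves $M$ as the only consistent matrix.

### What one user reveals

Let $X$ have columns $x_i$. A *relation* is a vector $c\in\mathbb R^N$ with $\sum_i c_i=0$ and $Xc=0$. Put $Q(c)=\sum_i c_ix_ix_i^\top$. The *design space* $W$ of a design is the span of the vectors $e_i-e_j$ over its pairs.

**Lemma 1.** *A user's responses determine $\langle M,Q(c)\rangle$ for every $c\in W\cap\ker X$. A matrix $M'$ is consistent with them if and only if $\langle M'-M,Q(c)\rangle=0$ for all such $c$.*

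*Proof.* The responses are equivalent to the functional $c\mapsto\langle M,Q(c)\rangle+\langle v,Xc\rangle$ on $W$. The functionals $c\mapsto\langle v,Xc\rangle$, as $v$ varies, are exactly those that vanish on $W\cap\ker X$. ∎

The positive-definite cone is open. Hence a family of designs identifies $M$ exactly when the resulting matrices $Q(c)$ span $\mathrm{Sym}(\mathbb R^d)$.

A *star* on $n$ items compares one of them with each of the others. It costs $n-1$ comparisons, and its design space contains every relation supported on those items. Relations of minimal support span all relations and involve at most $d+2$ items. So budget $d+1$ gives access to a spanning set of relations.

## 4 A tight impossibility result

**Setting.** Fix nonzero subspaces $V_1,\dots,V_N\subset\mathbb R^d$, possibly equal, and let $x_i\in V_i$. For $J\subset[N]$, write $V_J=\sum_{i\in J}V_i$.

**Definition.** The *rank* of $J$ is $\dim V_J$. The set $J$ is *overfull* if $|J|\ge\dim V_J+2$. Let $\tau$ be the least rank of an overfull set, with $\tau=\infty$ if there is none.

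**Theorem 1.** *For almost all $(x_i)\in\prod_iV_i$ and every $m$:*

1. *The relations lying in design spaces of budget $m$ have the same span as the relations supported on overfull sets of rank less than $m$.*
2. *Budget $m$ reveals nothing if and only if $m\le\tau$.*

If every $V_i$ is $\mathbb R^d$ and $N\ge d+2$, then $\tau=d$. This is the impossibility theorem of Wang, So and Vinayak for almost all item sets.

The proof uses the link between generic rank and matroid intersection (Lovász, 1989). Write $W_J$ for the vectors of $W$ supported on $J$.

**Lemma 2.** *For almost all $(x_i)$, every design space $W$ has a set $J$ with $W\cap\ker X\subset W_J$ and $X(W_J)=V_J$.*

*Proof.* There are finitely many design spaces, so fix one. Consider the pairs $(i,b)$, where $b$ runs through a basis of $V_i$. Define two matroids on them. The first represents $(i,b)$ by $b$, and the second by the functional $c\mapsto c_i$ on $W$.

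By Edmonds (1970), they have a common independent set of size $\rho=\min_A\big(r_1(A)+r_2(A^c)\big)$, where $r_1,r_2$ are the rank functions. Take a minimizing $A$, and let $J$ consist of the indices whose pairs all lie in $A$. Then
$$\rho\ge\dim V_J+\dim W-\dim W_J .$$

The pairs in the common independent set have distinct indices. Setting $x_i=b$ for these pairs and $x_i=0$ otherwise gives $X|_W$ rank $\rho$. So $X|_W$ has rank at least $\rho$ almost everywhere, and then
$$
\dim(W\cap\ker X)\le\dim W_J-\dim V_J\le\dim(W_J\cap\ker X).
$$
Both inequalities must be equalities, which proves both claims. ∎

*Proof of Theorem 1.* Suppose a design of budget $m$ has $W\cap\ker X\ne0$. The set $J$ of Lemma 2 satisfies $\dim V_J<\dim W_J\le\min\{m,|J|-1\}$. It is therefore overfull and of rank less than $m$. Conversely, minimal relations on a set of rank less than $m$ involve at most $m+1$ items, so stars capture them. This proves part 1, and with Lemma 1 it shows that $m\le\tau$ reveals nothing.

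If $m>\tau$, a star captures some minimal relation $c\neq0$, say on $x_1,\dots,x_n$. The items are almost surely distinct, so $n\ge3$. Since $x_1,\dots,x_{n-1}$ are affinely independent, there are affine functions $f_1,f_2$ with $f_a(x_i)=\mathbf 1\{i=a\}$ for $i<n$. Then $f_a(x_n)=-c_a/c_n$, and
$$\sum_i c_if_1(x_i)f_2(x_i)=c_1c_2/c_n\ne0 .$$
Hence $Q(c)\neq0$, and some metric is ruled out. ∎

**Takeaway.** An $r$-dimensional subspace becomes informative once it holds $r+2$ items, well before it is quadratically spanned.

## 5 Metric learning with sparse-code structure

### Setting

Let $\Phi\in\mathbb R^{d\times p}$, with $p\ge d$, be a dictionary in which any $d$ columns (*atoms*) are independent. The items are $x_i=\Phi z_i$, with known i.i.d. codes $z_i$. The support $S_i$ of $z_i$ is a uniform $s$-subset of $[p]$. Given $S_i$, the nonzero entries have a joint density.

Fix $\gamma>0$, let $C_0$ be a large absolute constant, and assume
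$$
3\le s\le p,\qquad p^{1+\gamma}\le N\le p^{\min\{s-1-\gamma,\,1/\gamma\}},\qquad N\ge C_0d^2\log d. \tag{1}
$$
The last condition is nearly necessary, since no budget identifies $M$ from fewer than $d(d+1)/2$ items. "With high probability" (w.h.p.) refers to $d\to\infty$ along any sequence of models satisfying (1).

Define
$$
\theta_s=\min_{y>0}\,(e^y-1-y)\Big(\frac{s}{ey}\Big)^s,\qquad
\kappa=\Big(\frac{p^{s-1}}{e^2\theta_sN}\Big)^{1/(s-2)} .
$$

**Theorem 2 (Sharp threshold).** *Assume (1), with $s$ fixed or growing. For each $\varepsilon>0$, w.h.p.:*

1. *Every budget $m\le(1-\varepsilon)\min\{d,\kappa\}$ reveals nothing, even with infinitely many users.*
2. *Every budget $m\ge(1+\varepsilon)\min\{d,\kappa\}$ identifies $M$, using $d(d+1)/2$ users.*

For instance, if $p=d$, $N=d^\beta$ with $\beta>2$, and $s\sim\alpha\log d$, the threshold is $(e^{-(\beta-1)/\alpha}+o(1))\,d$.

In the next theorem, $\tau$ is the quantity from Theorem 1, with $V_i$ the span of the atoms in $S_i$.

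**Theorem 3 (Width of the transition and size of the crowd).** *Assume (1) and fix $s$ and $\varepsilon>0$. W.h.p.:*

1. *Budget $\tau$ reveals nothing, and budget $\tau+O(\log p)$ identifies $M$.*
2. *For $(1+\varepsilon)\kappa\le m\le\min\{d,\kappa/\varepsilon\}$, the least number of users that identifies $M$ is $\Theta(d^2\log p/m)$.*

*The constants depend only on $s,\gamma,\varepsilon$.*

### Where does the first relation appear?

Write $S(J)=\bigcup_{i\in J}S_i$, and call $\mathrm{ex}(J)=|J|-|S(J)|$ the *excess* of $J$. A *seed* is an inclusion-minimal set of excess at least 2.

Deleting an item lowers the excess by at most one. It does not lower the excess at all if the item has an atom used by no other item of the set. So a seed has excess exactly 2 and uses each of its atoms at least twice.

Let $h$ be the least number of atoms in a seed. Since $\dim V_J=\min\{d,|S(J)|\}$, we have
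$$\tau=\min\{d,h\}. \tag{2}$$

An item $j$ *captures* an atom $a$ from a set $T$ if $S_j\setminus T=\{a\}$. Start with $T^0=S(J)$, and obtain $T^{i+1}$ by adding all atoms captured from $T^i$. The seed $J$ *spreads in $R$ rounds* if $T^R=[p]$.

**Proposition 3.** *The following hold w.h.p.*

1. *If $s$ is fixed, then $h=(1+o(1))\kappa$. Moreover, every seed on $h$ atoms spreads in $R$ rounds with $(s-1)^R=O(\log p)$.*
2. *If $s\to\infty$ and $\varepsilon>0$ is fixed, then $h\ge(1-\varepsilon)\kappa$. If also $(1+2\varepsilon)\kappa\le p$, some seed on at most $(1+\varepsilon)\kappa$ atoms spreads in $R$ rounds with $s^{R+1}=o(\kappa)$.*

Appendices A–C contain the proof.

### Why is one seed enough?

Put $\hat z_i=(z_i,1)$. A *code relation* is a vector $c$ with $\sum_i c_i\hat z_i=0$. Every code relation is a relation.

**Lemma 4.** *Let a seed on $t$ atoms spread in $R$ rounds, and let $B_0$ be any $t+1$ of its items. Almost surely, the code relations have a basis whose members are each supported on $B_0$ and at most $L=1+s(s-1)^R$ further items.*

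*Proof.* Let $T$ be the seed's set of atoms. For each atom outside $T$, choose an item that captures it in the round when it is added. Call these items *pivots*. They are distinct and lie outside the seed.

Given a non-pivot $j$, cancel the coordinates of $\hat z_j$ outside $T$ using their pivots, working from the last round to the first. Each pivot introduces at most $s-1$ atoms, all from earlier rounds. The result is a vector
$$
y_j=\sum_i g^{(j)}_i\hat z_i\in\mathbb R^T\oplus\mathbb R,
$$
where $g^{(j)}_j=1$ and the rest of $g^{(j)}$ is supported on at most $L-1$ pivots.

Suppose $B$ is a set of non-pivots such that $(y_i)_{i\in B}$ is a basis of $\mathbb R^T\oplus\mathbb R$. Then the vectors $\hat z_i$ of $B$ and the pivots form a basis of $\mathbb R^{p+1}$. For each remaining item $j$, write $y_j=\sum_{i\in B}\alpha_{ji}y_i$ and set
$$
c^{(j)}=g^{(j)}-\sum_{i\in B}\alpha_{ji}\,g^{(i)}. \tag{3}
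$$
This relation expresses $\hat z_j$ in that basis, so the $c^{(j)}$ form a basis of the code relations.

Finally, no subset of $B_0$ has excess 2 or more. Theorem 1, applied to the codes, shows that $(\hat z_i)_{i\in B_0}$ is independent. We may therefore take $B=B_0$, for which $g^{(i)}=e_i$. ∎

**Lemma 5.** *W.h.p. the matrices $Q(c)$, over all code relations $c$, span $\mathrm{Sym}(\mathbb R^d)$.*

*Proof.* We must show that a polynomial $z^\top\Phi^\top A\Phi z+\langle w,z\rangle+w_0$ vanishing at all codes has $A=0$.

Suppose $p\ge2d$. If $A\ne0$, at most $d-1$ atoms $\phi$ satisfy $A\phi=0$. For each other atom $\phi$, at most $d-1$ atoms are orthogonal to $A\phi$. So a fresh support $S$ has $\Phi_S^\top A\Phi_S\ne0$ with probability at least $1/4$, and the polynomial is then almost surely nonzero at the fresh code.

Reveal the items one at a time. As long as a vanishing polynomial with $A\ne0$ remains, the next item reduces the dimension of the space of vanishing polynomials with probability at least $1/4$. The initial dimension is $d(d+1)/2+p+1\le N/8$, so w.h.p. no such polynomial survives.

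Suppose $p<2d$. Label each item with a random pair from its support. By (1), w.h.p. every pair $\{a,b\}$ labels at least six items. Specialize their codes to $0,e_a,e_b,2e_a,2e_b,e_a+e_b$. No nonzero quadratic polynomial vanishes at all of these points. The evaluation matrix thus has full column rank for one choice of coefficients, and hence almost surely. This gives $\Phi^\top A\Phi=0$, so $A=0$. ∎

### Proofs of Theorems 2 and 3

From now on, put
$$
\ell=\log p,\qquad\lambda(t)=Nt^{s-2}/p^{s-1},\qquad\text{so that}\qquad e^2\theta_s\lambda(t)=(t/\kappa)^{s-2}.
$$
For fixed $s$, both $\kappa$ and $p/\kappa$ are $p^{\Omega(1)}$.

*Proof of Theorem 2.* By passing to subsequences, we may assume that $s$ is fixed or tends to infinity. Part 1 follows from Theorem 1, (2) and Proposition 3.

For part 2, if $(1+\varepsilon/2)\kappa\ge d$, then $m\ge d+1$, and a spanning set of relations is accessible. Otherwise, apply Proposition 3 with $\varepsilon/4$ and then Lemma 4. This gives a basis of code relations, each captured by a star with at most $(1+\varepsilon/4+o(1))\kappa$ comparisons. In either case, Lemma 5 lets us select $d(d+1)/2$ accessible relations whose images under $Q$ form a basis. Assign one to each user. ∎

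*Proof of Theorem 3.* If $h\ge d$, budget $\tau+1=d+1$ identifies $M$. If $h<d$, Lemmas 4 and 5 show that budget $h+L=\tau+O(\ell)$ does. This proves part 1.

For part 2, a single star can contain $B_0$ and the further items of $\lfloor(m-h)/L\rfloor=\Omega(m/\ell)$ basis relations. So $O(d^2\ell/m)$ users suffice.

Conversely, since $m\le d$, Lemma 2 bounds the dimension of a user's nonzero relation space by $\mathrm{ex}(J)$ for some $J$ with $|S(J)|<m$. The probability that some set of $t\le\kappa/\varepsilon$ atoms contains $t+x$ supports is at most
$$
\sum_t\binom pt\binom N{t+x}\Big(\frac tp\Big)^{s(t+x)}
\le\sum_t\big(e^2\lambda(t)\big)^t\Big(\frac{e\lambda(t)t}{p}\Big)^x
\le p\,C^\kappa\Big(\frac{C\kappa}p\Big)^x .
$$
This is $o(1)$ for $x=\lceil C'\kappa/\ell\rceil$ with $C'$ large. Each user therefore supplies $O(m/\ell)$ of the $d(d+1)/2$ independent equations required. ∎

### Comparison with quadratically spanned subspaces

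Fix $s$. W.h.p., every quadratically spanned subspace of dimension $1\le r<d$ has
$$r\ge\big(p^s/(4eN)\big)^{1/(s-2)}=\Theta\big(\kappa\,p^{1/(s-2)}\big).$$

To see this, note that the star on the items of such a subspace has at least $r(r+1)/2$ independent relations. Lemma 2 then gives an overfull set of at least $r^2/2$ items on at most $r$ atoms. In particular $r\ge h\ge\kappa/2$. For $r$ below the displayed bound, such a set exists with probability at most $p^r2^{-r^2/2}$. These probabilities sum to $o(1)$ over $r\ge\kappa/2$.

**Takeaway.** For fixed sparsity, the smallest informative set of items is enough to reach the whole metric. Every user can be shown that same set, together with a few items of their own.

## 6 Metric learning from noisy responses

The relations above could in principle be exponentially ill-conditioned. We show that an $\varepsilon$ fraction of extra comparisons repairs this.

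**Setting.** Assume (1) with $s$ fixed, and let $N\ge C_1p^2\log p$ for a large constant $C_1=C_1(s)$. Normalize the dictionary so that $\Phi\Phi^\top\succeq I$. Let the nonzero code entries be independent and uniform on $[-2,-1]\cup[1,2]$. Each response carries independent additive noise of mean zero and variance at most $\sigma^2$.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. W.h.p., for every $K\ge N$ there are designs for $K$ users, of budget $(1+\varepsilon)\kappa$, and an estimator $\hat M$ such that, for all $M$ and all ideal points,*
$$
\mathbb E\|\hat M-M\|_F^2\le p^{C/\varepsilon}\,\sigma^2/K,\qquad C=C(s,\gamma).
$$

So when $\kappa\le d$, the same threshold governs noisy estimation from polynomially many users.

*Proof.* Use a seed on $h$ atoms and the notation of Lemma 4. Each cancellation step multiplies a coefficient by at most 2, so $\|g^{(j)}\|_1\le L2^R=O(\ell^2)$. In particular, $\|g^{(j)}\|_1$ and $\|y_j\|$ are at most $p$.

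*Step 1: the initial volume.* The determinant of $(\hat z_i)_{i\in B_0}$ in $\mathbb R^T\oplus\mathbb R$ is a nonzero multilinear polynomial with integer coefficients in $n=s(h+1)$ independent entries. Each entry $\xi$ satisfies $\sup_a\mathbb E|\xi-a|^{-1/2}\le2$. Integrating out one variable at a time gives $\mathbb E|\det|^{-1/2}\le2^n$. By Markov's inequality, $|\det|\ge16^{-n}$ w.h.p.

*Step 2: exchanges.* We use determinant-increasing exchanges, as in Awerbuch and Kleinberg (2004). Start from $B=B_0$. Whenever some $|\alpha_{ji}|$ exceeds $p^a$, replace $i$ by $j$. This multiplies $|\det(y_i)_{i\in B}|$ by more than $p^a$.

After $n'$ exchanges, Hadamard's inequality gives
$$16^{-n}p^{an'}\le(4s+1)^{(h+1)/2}p^{n'} .$$
So the process stops after $n'=O\big(h/((a-1)\ell)\big)$ exchanges. Recall that $L=O(\ell)$, and take $a$ to be a large multiple of $1/\varepsilon$. Every relation (3) then involves at most $h+1+(n'+1)L\le(1+\varepsilon)\kappa$ items and has norm at most $p^{a+3}$.

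*Step 3: evaluating quadratics.* Let $P$ be a polynomial of degree at most two on $\mathbb R^p$, and let $|P|$ be its largest absolute coefficient. The variables of any monomial lie in a random support with probability at least $p^{-2}$. Equivalence of norms on quadratics in $s$ variables gives
$$\mathbb EP(z)^2\ge cp^{-2}|P|^2,\qquad P(z)^2\le C|P|^2 .$$

The matrix Chernoff bound (Tropp, 2012) states that a sum of $N$ independent positive semidefinite $D\times D$ matrices, each with mean $I$ and norm at most $\Gamma$, is $\succeq NI/2$ except with probability $De^{-N/(8\Gamma)}$. Apply it to the outer products of the whitened monomial vectors, for which $D,\Gamma=O(p^2)$. W.h.p., for all $P$,
$$\sum_jP(z_j)^2\ge c|P|^2. \tag{4}$$

*Step 4: estimation.* Give the star for each $c^{(j)}$ to $\lfloor K/N\rfloor$ users. Averaging yields an unbiased estimate of $\langle M,Q(c^{(j)})\rangle$ with variance at most $2N\sigma^2p^{2a+6}/K$. Let $\hat M$ be the least squares fit to these estimates, and put $A=\hat M-M$. Least squares is an orthogonal projection, so
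$$\mathbb E\sum_j\langle A,Q(c^{(j)})\rangle^2\le2N^2\sigma^2p^{2a+6}/K .$$

Let $P$ be $z^\top\Phi^\top A\Phi z$ minus its affine interpolant on $B$ and the pivots. Then $P$ vanishes on those items, and $P(z_j)=\langle A,Q(c^{(j)})\rangle$ for every other $j$. Also $p|P|\ge\|\Phi^\top A\Phi\|_F\ge\|A\|_F$. Now (4) gives the theorem. ∎

## 7 Open problems

- **Finding the seed.** Our designs use a seed of nearly minimum size. Can the constant $c_s$ be attained in polynomial time?
- **Binary feedback.** The impossibility results apply to any feedback computed from $\psi$. The recovery results need real-valued responses. What is the threshold for signs?
- **Other supports.** Theorem 1 allows arbitrary supports, but we computed $\tau$ only for uniform ones. What happens when some atoms are much more popular than others?

## Appendix A. The smallest seed for fixed sparsity

Let $E(y)=e^y-1-y$, and let $\zeta$ be the minimizer defining $\theta_s$. It solves $\zeta E'(\zeta)/E(\zeta)=s$. Taking $y=s$ shows that $\theta_s<1$.

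Consider words of length $n$ on $k$ letters in which $u$ specified letters each occur at least twice. For every $y>0$, their number satisfies
$$
n!\,[x^n]\,e^{(k-u)x}E(x)^u\le n!\,y^{-n}e^{(k-u)y}E(y)^u. \tag{5}
$$

### A.1 The lower bound

Order each support at random. A seed on $t$ atoms gives a word of length $s(t+2)$ that uses every letter at least twice. By (5) at $y=\zeta$ and Stirling's formula, there are at most $C\sqrt t\,\theta_s^t\,t^{s(t+2)}$ such words. Each has probability at most $Cp^{-s(t+2)}$.

Multiply by $\binom pt\binom N{t+2}$. For $t\le2\kappa$, this gives
$$
\mathbb E\,\#\{\text{seeds on }t\text{ atoms}\}\le C\sqrt t\,(t/p)^2\,(t/\kappa)^{(s-2)t}. \tag{6}
$$
The sum over $t\le(1-\varepsilon)\kappa$ is $o(1)$, so $h\ge(1-\varepsilon)\kappa$ w.h.p.

### A.2 A second moment criterion

This subsection allows $s$ to grow. Let $k\ge p^{\Omega(1)}$ satisfy $p/k\ge\ell^{\omega(1)}$ and $\lambda=\lambda(k)\ge1/10$. Put $b=\lceil k/\ell^2\rceil$ and $q=k+b$.

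For a set $J$ of rows of an array, let $v(J)$ be the number of letters it uses, and let $\mathrm{ex}(J)=|J|-v(J)$.

**Lemma 6.** *Let $\mathcal F$ be a family of $q\times s$ arrays over $[k]$. Suppose the following hold for some constants $\eta,\theta,C>0$ and $0<\delta\le1/10$.*

- **(F1)** *In each array, at most $b/2$ rows repeat a letter.*
- **(F2)** *In each array, $v(J)\ge(1+\eta)|J|$ whenever $k/\ell^6\le|J|\le(1-\delta)k$.*
- **(F3)** *In each array, $\mathrm{ex}(J)\le2b$ for all $J$.*
- **(F4)** *At most a fraction $k(Ck^{-s})^j$ of the arrays have prescribed contents in $j$ prescribed rows.*
- **(F5)** *$|\mathcal F|\ge\theta^kk^{sq}e^{-o(k)}$, and $e^2\theta\lambda\ge(1+\lambda)^{2\delta}(e/\delta)^{8\delta}$.*

*Then $h\le k$ w.h.p.*

*Proof.* Give each item an independent uniform word in $[p]^s$. If its letters are distinct, use them as its support. Otherwise draw a fresh uniform support. The supports then have the required law.

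A *copy* consists of $q$ items, $k$ atoms and an array of $\mathcal F$. It *occurs* if the items' words spell the array, with both items and atoms numbered in increasing order. The number $Z$ of occurring copies has mean
$$
\mu=\binom Nq\binom pk|\mathcal F|\,p^{-sq}\ge(e^2\theta\lambda)^ke^{-o(k)},
$$
because $k=o(p)$, $q=o(N)$ and $b\ell=o(k)$.

Fix a copy and a set $J$ of $j$ of its items. Let $\omega_J$ be $p^{sj}$ times the fraction of copies that contain these items and assign them the same words. Then $\mathbb EZ^2/\mu^2$ is at most the maximum over copies of $\sum_J\omega_J$. By (F4),
$$
\omega_J\le p^{sj}(q/N)^j(k/p)^{v(J)}\,k(Ck^{-s})^j\le k\,(C')^j(k/p)^{v(J)-j}.
$$

*Small overlaps.* The sets with $j<k/\ell^6$ contribute $\exp(O(k/\ell^5))$ in total.

*Intermediate overlaps.* By (F2), the sets with $k/\ell^6\le j\le(1-\delta)k$ contribute at most
$$\sum_{j\ge k/\ell^6}k\big(C''\ell^6(k/p)^\eta\big)^j=o(1).$$

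*Large overlaps.* For $j>(1-\delta)k$, put $w=q-j\le2\delta k$ and $u=k-v(J)$. By (F3), $u\le w+b\le3\delta k$. At most $\binom Nw\binom puk^{sw}$ copies agree with the fixed one on $J$, so
$$
\omega_J\le\frac1\mu\cdot\frac{(\lambda k)^w}{w!}\cdot\frac{k^u}{u!}\cdot\Big(\frac pk\Big)^{u-w}.
$$
There are at most $(e/\delta)^{2\delta k}$ such sets $J$. Their total contribution is at most $\mu^{-1}(1+\lambda)^{2\delta k}(e/\delta)^{7\delta k}p^b$, which is $o(1)$ by (F5).

It follows that $\Pr(Z>0)\ge\exp(-O(k/\ell^5))$.

Now let $Y=\max\{|J|:|S(J)|\le k\}$. By (F1), $Z>0$ implies $Y\ge a:=k+\lceil b/2\rceil$. Changing one support changes $Y$ by at most one, and $Y\ge a$ is certified by $a$ supports. For such a function, Talagrand's inequality (Alon and Spencer, Theorem 7.7.1) states that
$$\Pr(Y\le a-x\sqrt a)\Pr(Y\ge a)\le e^{-x^2/4}.$$
Taking $x=(b/2-1)/\sqrt a$ gives
$$\Pr(Y\le k+1)\le\exp\big(-\Omega(k/\ell^4)+O(k/\ell^5)\big)=o(1).$$
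Finally, $Y\ge k+2$ implies $h\le k$. ∎

### A.3 An entropy inequality

Put $\nu=s-2$ and $g(y)=2E(y)/y^2=\int_0^12(1-x)e^{xy}\,dx$. For $t\ge0$, define
$$
\Psi(t)=\min_{y>0}\big[ty+\log g(y)-\nu\log y\big],
$$
$$
G(t)=\Psi(t)-\Psi(0)-\nu\big[(1+t)\log(1+t)-t\log t\big].
$$

**Lemma 7.** *For every $t_0>0$, we have $\sup_{t\ge t_0}G(t)<0$.*

*Proof.* The function $g$ is a moment generating function, so $\log g$ is convex. The minimizer $y=y(t)$ solves $t=\nu/y-(\log g)'(y)$ and decreases with $t$.

We have $G(0)=0$ and $G'(t)=y-\nu\log(1+1/t)$, which is negative near $0$. Moreover, $G'(t)>0$ exactly when
$$
\frac\nu y-\frac1{e^{y/\nu}-1}>(\log g)'(y).
$$
The right side increases with $y$. The left side decreases, since $1/x-1/(e^x-1)$ has derivative $-x^{-2}+(2\sinh(x/2))^{-2}<0$. So $G'$ changes sign at most once, from negative to positive. It suffices to show that $\limsup_{t\to\infty}G(t)<0$.

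Substituting $y=\nu/t$ in $\Psi(t)$ gives
$$\limsup_{t\to\infty}G(t)\le-\nu\log\nu-\Psi(0)=-\min_{y>0}\log\frac{g(y)}{(y/\nu)^\nu}.$$
Jensen's inequality gives $g(y)\ge g(y/\nu)^\nu$, so it remains to check that $g(x)>x$ for $x>0$. The power series of $g$ and the bound $x^3\ge12x-16$ yield
$$60\big(g(x)-x\big)\ge x^3+5x^2-40x+60\ge5x^2-28x+44>0. \qquad∎$$

### A.4 The upper bound

Fix $s$ and $\varepsilon>0$, and take $k=\lfloor(1+\varepsilon)\kappa\rfloor$. Then $\lambda$ is bounded and $e^2\theta_s\lambda\ge1+\varepsilon/2$. So the second condition of (F5) holds with $\theta=\theta_s$ for all small $\delta$.

Let $\mathcal G$ be the set of $q\times s$ arrays that use every letter of $[k]$ at least twice. We show that a uniform member of $\mathcal G$ satisfies (F1)–(F3) w.h.p. We then take $\mathcal F$ to be the members that do.

Put $n=sq$, and let $\xi\to\zeta$ solve $\xi E'(\xi)/E(\xi)=n/k$. The saddle-point estimate for large powers (Flajolet and Sedgewick, Theorem VIII.8, applied to $E(y)/y^2$) gives
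$$
|\mathcal G|\ge c\,k^{-1/2}\,n!\,\xi^{-n}E(\xi)^k=\theta_s^kk^{n}e^{-o(k)}. \tag{7}
$$
This supplies the first condition of (F5).

**Prescribed rows.** Prescribing $j$ rows involves at most $sj$ letters, and every other letter must occur twice in the remaining rows. Use (5), (7) and $n!/(n-sj)!\ge(n/e)^{sj}$. The prescription has probability at most
$$C\sqrt k\,(C/k)^{sj}. \tag{8}$$
This gives (F4). It also shows that $j$ or more rows repeat a letter with probability at most $C\sqrt k\,(C'/j)^j$, which gives (F1).

**Small sets.** By (8), the probability that some $j\le\delta k$ rows use at most $3j/2$ letters is at most
$$\binom qj\binom k{\lfloor3j/2\rfloor}(3j/2)^{sj}\,C\sqrt k\,(C/k)^{sj}\le C\sqrt k\,\big(C'(j/k)^{s-5/2}\big)^j .$$
Fix $\delta$ small enough that the bracket is at most $1/2$. Then w.h.p.
$$v(J)\ge\tfrac32|J|\qquad\text{whenever }k/\ell^6\le|J|\le\delta k. \tag{9}$$

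**Cores.** Call a set of rows a *core* if no letter occurs exactly once in it. We bound the probability that some core omits exactly $u$ letters and $w$ rows.

Apply (5) at $\xi$ to the rows of the core, and at any $y>0$ to the other rows. Divide by (7) and use $\binom{sq}{sw}\ge\binom qw^s$. The probability is at most
$$
C\sqrt k\binom ku\binom qw^{1-s}\Big(\frac\xi y\Big)^{sw}\Big(\frac{E(y)}{E(\xi)}\Big)^ue^{(k-u)y}. \tag{10}
$$

Choose $y=y(t)$ with $t=(k-u)/u$. We have $\xi^s/E(\xi)\le\zeta^s/E(\zeta)$ and
$$\binom qu\ge\binom ku\ge\frac{\exp\big(u[(1+t)\log(1+t)-t\log t]\big)}{k+1}.$$
So for $w=u$, the bound (10) is at most $k^{O(1)}e^{uG(t)}$. By Lemma 7, it is at most
$$k^{O(1)}e^{-c_\delta u}\qquad\text{when }1\le w=u\le(1-\delta/2)k. \tag{11}$$

**Condition (F3).** Assume (9), and suppose $\mathrm{ex}(J)>2b$. Then $J$ omits more than $b$ letters. A minimal subset of $J$ with excess at least $b$ is a core of excess exactly $b$. It has at least $b$ rows, and hence more than $\delta k$ rows by (9). For this core, $b\le u=w\le(1-\delta/2)k$. By (11), such a core exists with probability $o(1)$.

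**Condition (F2).** Assume (9), and put $x=\lfloor\eta k\rfloor$ with $\eta<\delta/4$. Suppose some $J$ with $\lfloor\delta k\rfloor\le|J|\le(1-\delta)k$ has $\mathrm{ex}(J)\ge-x$, and take a minimal one. By (9), $|J|>\lfloor\delta k\rfloor$. Minimality then makes $J$ a core of excess exactly $-x$. So $\delta k/2\le u\le(1-\delta)k$ and $w=u+b+x$.

In this range, $y(t)$ is bounded below and $q-w\ge\delta k$. Raising $w$ from $u$ one unit at a time therefore multiplies (10) by at most a constant $C_\delta$ per step. The total probability is at most
$$k^{O(1)}e^{-c_\delta\delta k/2}\,C_\delta^{\,b+x},$$
which is $o(1)$ for small $\eta$. Together with (9), this gives (F2).

Lemma 6 now yields $h\le(1+\varepsilon)\kappa$ w.h.p. ∎

## Appendix B. Spreading for fixed sparsity

### B.1 From a seed to $p/\ell$ atoms

Condition on the supports of a given set of items, and suppose they form a seed on $n_0\in[(1-\varepsilon)\kappa,(1+\varepsilon)\kappa]$ atoms. For small $\varepsilon$,
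$$s\lambda(n_0)\ge3e^{-2}(1-\varepsilon)^{s-2}\ge0.4 .$$

Use a Poisson number of the other items, with mean $0.99N$. There are enough of them except with probability $e^{-\Omega(N)}$. Different $s$-sets now occur as supports independently.

Set $t_{-1}=0$, $t_{i+1}=1+t_i^{s-1}/3$ and $n_i=\lfloor t_in_0\rfloor$. Since $1+t^2/3\ge t+1/4$, we have $t_{i+1}\ge t_i+1/4$. We build nested sets $A_i\subset T^i$, starting with $A_{-1}=\emptyset$ and $A_0=T^0$.

Suppose $|A_i|=n_i<p/\ell$. Expose the $s$-sets that have one atom outside $A_i$ and whose other atoms lie in $A_i$ but not all in $A_{i-1}$. None of these was exposed earlier. Each outside atom is captured by one of them independently, with probability $1-e^{-x}$, where
$$
px=0.99\,Np\,\frac{\binom{n_i}{s-1}-\binom{n_{i-1}}{s-1}}{\binom ps}
=(0.99+o(1))\,s\lambda(n_0)\,n_0\big(t_i^{s-1}-t_{i-1}^{s-1}\big)\ge1.15\,(n_{i+1}-n_i).
$$

Let $\Delta=\min\{n_{i+1}-n_i,\lceil p/\ell\rceil\}$, so $\Delta\ge\kappa/5$. The number of captured atoms is binomial with mean at least $1.1\Delta$. It is at least $\Delta$ except with probability $e^{-c\kappa}$, where $c>0$ is absolute. Add $\Delta$ of these atoms to form $A_{i+1}$, and stop once the size reaches $p/\ell$.

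We have $t_{20}\ge6$ and $t_{i+1}/3\ge(t_i/3)^{s-1}$. So the construction ends within $\log_{s-1}\ell+O(1)$ steps.

By (6), the expected number of seeds in the stated size range is at most $e^{2s\varepsilon\kappa}$. Choose $\varepsilon$ with $2s\varepsilon<c/2$. The expected number of seeds for which the construction fails is then $o(1)$. By Appendix A, this covers all seeds on $h$ atoms w.h.p.

### B.2 From $p/\ell$ atoms to all atoms

Fix nonempty sets $U'\subset U\subset[p]$ with $|U|\le p-p/\ell$ and $|U'|\ge p^{-\gamma/2}|U|$. A support has one atom in $U'$ and the rest outside $U$ with probability at least $c|U'|/(p\ell^{s-1})$. So the probability that no item has this form is at most
$$\exp\big(-c\,p^{\gamma/2}|U|/\ell^{s-1}\big).$$

For each value of $|U|$ there are at most $(2p)^{|U|}$ pairs $(U,U')$. Hence w.h.p. every pair has such an item. Each further round then shrinks the set of uncaptured atoms by a factor of more than $p^{\gamma/2}$, and $\lceil2/\gamma\rceil$ rounds empty it.

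Altogether $R\le\log_{s-1}\ell+O(1)$. This proves part 1 of Proposition 3. ∎

## Appendix C. Growing sparsity

As $s\to\infty$, we have $\zeta\to\infty$ and $E(\zeta)\sim e^\zeta$. Since $e^y(s/(ey))^s\ge1$ for all $y>0$, it follows that $\theta_s\to1$.

**Lower bound.** Some $t$ atoms contain $t$ supports with probability at most $(e^2\lambda(t))^t$. Summing over $t\ge s$ with $\lambda(t)\le1/10$ shows that $\lambda(h)>1/10$ w.h.p. Hence $h\ge(1-o(1))\kappa$.

Now assume $(1+2\varepsilon)\kappa\le p$. By (1), $s=O(\ell)$ and $\log(p/\kappa)=\Theta(\ell/s)$, so $\kappa=p^{1-o(1)}$. Put $k=\lfloor(1+\varepsilon)\kappa\rfloor$, so that $\lambda(k)=e^{\Omega(s)}$.

**A seed in the first half of the items.** Suppose $s\ge\ell^{0.6}$. The number of supports inside a fixed $k$-set is binomial with mean $(\tfrac12-o(1))\lambda(k)k^2/p$. Since $p/k=e^{o(s)}$, this mean is $\omega(k)$. So the set contains a seed w.h.p.

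Suppose $s<\ell^{0.6}$. Then $p/k\ge\ell^{\omega(1)}$, and we apply Lemma 6 with $\lfloor N/2\rfloor$ items. Let the first column of the array be a uniform ordering of the multiset $\{1,\dots,k,1,\dots,b\}$. Let all other entries be independent and uniform.

- The expected number of rows with a repeated letter is $O(s^2)$, so (F1) holds w.h.p.
- Take $\delta=1/10$ and $\eta=1/20$. The probability that some set of $j$ rows violates (F2) is at most $\big(C(k/j)^{2.05}(1.05j/k)^{s-1}\big)^j\le2^{-j}$. So (F2) holds w.h.p.
- The first column alone guarantees (F3).
- Prescribed contents of $j$ rows have probability at most $(2e/q)^jk^{-(s-1)j}$, which gives (F4).
- There are $q!\,2^{-b}k^{(s-1)q}$ arrays, and $\lambda\to\infty$. So (F5) holds with $\theta=1/e$.

Take $\mathcal F$ to be the arrays satisfying (F1) and (F2). In both cases we obtain a seed on $n_0\le k$ atoms. Since $n_0\ge h$, it has $\lambda(n_0)>1/10$.

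**Spreading with the second half.** From a set of $n\ge n_0$ atoms, a fresh batch of $N'$ items captures a given outside atom with probability at least $1-e^{-x}$, where
$$x=\frac{N'}{2N}\cdot s\lambda(n)\cdot\frac np .$$
The capture events for different atoms are pairwise negatively correlated.

While $n=2^in_0\le p/4$, use a batch of size $\lfloor N/2^{i+4}\rfloor$. Since $\lambda(n)\ge2^i/10$ and $s\to\infty$, we have $x\ge8n/p$. At least $2n$ atoms are captured in expectation. By Chebyshev's inequality, we can double the set except with probability $O(1/n)$. These failure probabilities sum to $o(1)$.

Once $n>p/4$, a batch of size $\lfloor N/8\rfloor$ has $x=\Omega(s)$. By Markov's inequality, w.h.p. it leaves at most $p/s$ atoms uncaptured. One more such batch has $x=\Omega(p^\gamma)$ and captures all of them w.h.p.

The batches use fewer than $N/2$ items, and $R=O(1+\ell/s)$. Therefore $s^{R+1}=p^{o(1)}=o(\kappa)$. This proves part 2 of Proposition 3. ∎
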